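\documentclass[12pt]{article}
\usepackage{amsmath}
\usepackage{amssymb}
\usepackage{amsthm}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newcommand{\E}{\mathbf{E}}
\newcommand{\sgn}{\operatorname{sgn}}
\newcommand{\pf}[1]{\bigskip\noindent{\itshape Proof of #1. }}
\newcommand{\epf}{\hfill$\Box$\medskip}

\begin{document}

\begin{center}
{\bf\Large McCulloch-Pitts brains\\\rule{0pt}{20pt} that fool constant-depth observers}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{center}
{\bf Abstract}
\end{center}
{\small Chv\'atal, Goldsmith, and Yang posed the challenge of proving
that a McCulloch-Pitts brain can look random to a suitably defined class
of observers. We meet it for constant-depth circuits, with no hidden
neurons and no unproved assumptions. Every McCulloch-Pitts system can be
simulated, at half speed and with high probability, by a polynomially
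larger one whose trajectory from a random initial state fools all
circuits of depth $d$ and size $2^{n^{\alpha/d}}$ with error
$n^{-\alpha}$. Here $\alpha$ is a positive absolute constant and $n$,
the number of neurons, is large in terms of $d$. Both bounds are best
possible apart from the value of $\alpha$. The proof rests on an
extension of Braverman's theorem to distributions whose low-order
correlations decay geometrically.}
\vspace{0.5cm}

A healthy brain carries out highly organized work, and yet its
electroencephalogram looks like noise. Chv\'atal and
Goldsmith~\cite{CG} asked if the model of McCulloch and Pitts~\cite{MP}
can produce activity that looks as disorderly. We shall show that, in a
precise sense, it can do so while carrying out any prescribed work.

It will be convenient to let bits take values $\pm1$, with $+1$ for a
neuron that fires. Put $\sgn(a)=1$ if $a\ge0$ and $\sgn(a)=-1$ otherwise.
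A {\em McCulloch-Pitts system\/} with $n$ neurons is a mapping
$\Phi:\{\pm1\}^n\to\{\pm1\}^n$ of the form
\[
\textstyle \Phi(x)_i=\sgn\left(\sum_{j=1}^n w_{ij}x_j-\theta_i\right)
\qquad(i=1,\ldots,n)
\]
with real $w_{ij}$ and $\theta_i$. Its {\em trajectory\/} from $x$ is the
sequence $x,\Phi(x),\Phi^2(x),\ldots$

Chv\'atal, Goldsmith, and Yang~\cite{CGY} proved that linear programming
tells these systems from random functions; see \cite{CGY13} for
trajectories. They went on to point out that a neurologist is a much
weaker observer than a polynomial-time algorithm, and they asked for a
proof that McCulloch-Pitts systems can fool neurologists under some
suitable definition of the word. Their first example of weak observers is
the class of constant-depth circuits~\cite{AW,Nis}, and this is the
definition that we adopt.

By a {\em circuit\/} we mean a circuit of AND and OR gates of unbounded
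fan-in, fed by the input bits and their negations, with output $0$ or
$1$. A random string {\em fools\/} a circuit {\em with error\/}
$\varepsilon$ if the probability that the circuit accepts it differs by
at most $\varepsilon$ from the probability that the circuit accepts a
uniformly random string of the same length. A circuit of size $s$ can
evaluate arbitrary functions of about $\log s$ bits, and each level of
depth lets it apply a quantifier such as ``at some moment'' or ``for
every neuron''. (Logarithms are binary unless written $\ln$.) In the
following theorem, the circuit is chosen after the system, and so the
observer knows all the weights.

\begin{thm}\label{thm.main}
There is a positive constant $\alpha$ with the following property. For
every sufficiently large $n$ and every McCulloch-Pitts system $\Psi$ with
$m\le n^\alpha$ neurons, there are a McCulloch-Pitts system $\Phi$ with
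$n$ neurons and disjoint sets $B_1,\ldots,B_m$ of its neurons such that,
whenever $v\in\{\pm1\}^m$ is fixed, $v'$ is chosen uniformly from
$\{\pm1\}^{n-m}$, and $x=(v,v')$,
\begin{itemize}
\item[{\rm (i)}] with probability at least $1-2^{-n^\alpha}$, for all
$t\ge1$ and all $j$, the majority of the bits of $\Phi^{2t}(x)$ in $B_j$
equals the $j$-th bit of $\Psi^t(v)$,
\item[{\rm (ii)}] if $n$ is large enough in terms of $d$ and if
$T\le2^{n^{\alpha/d}}$, then the string
$(v',\Phi(x),\Phi^2(x),\ldots,\Phi^T(x))$ fools every circuit of depth
$d$ and size at most $2^{n^{\alpha/d}}$ with error $n^{-\alpha}$.
\end{itemize}
\end{thm}

The only bits withheld from the observer in (ii) are the $m$ initial bits
that we have fixed. Averaging over $v$, we see that the complete
trajectory $(x,\Phi(x),\ldots,\Phi^T(x))$ from a uniformly random $x$
fools the same circuits with the same error. The affirmative argument
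reported in~\cite{CGY} deals with stronger observers, but it assumes
one-way functions, hides all neurons except one, and skips the time steps
in which that neuron's next value is being computed. Compilers that
protect a computation from constant-depth observers are known in
cryptography~\cite{BIS,MS}; their aim is to conceal a secret, which does
not require the wires to look like independent coin tosses.

The obstacle to proving Theorem~\ref{thm.main} is that every
McCulloch-Pitts system displays correlations of order at least $1/n$ (we
shall check this at the end). Hence its trajectories are not even
pairwise independent, and a hybrid argument, which adds up the errors bit
by bit, is of no use. We need a criterion that tolerates such
correlations. Write $x^S=\prod_{i\in S}x_i$ and call a random vector
$x\in\{\pm1\}^N$ {\em $(k,\delta)$-balanced\/} if
\[
\lvert\E\,x^S\rvert\le\delta^{|S|}\quad\text{whenever } 1\le|S|\le k.
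\]

\begin{thm}\label{thm.bal}
There is a constant $c$ with the following property. If $s$ is large
enough in terms of $d$, if $N\le s$, and if $k=(\log s)^{cd}$, then every
$(k,\delta)$-balanced random vector in $\{\pm1\}^N$ fools every circuit
of depth $d$ and size at most $s$ with error $k\delta+1/s$.
\end{thm}

The case $\delta=0$ is the theorem of Braverman~\cite{Bra}, with the
exponent obtained by Tal~\cite{Tal}. Some hypothesis like geometric decay
is needed: Aaronson~\cite{Aar} showed that it is not enough for all
patterns on $k$ bits to have nearly the right probabilities. Raz and
Tal~\cite{RT} (see also~\cite{CHLT}) proved that circuits are fooled by
randomized roundings of Gaussian vectors with small covariances, but a
deterministic brain has no fresh coins to round with. Our proof follows
Braverman's outline. Its new ingredients are a different polynomial
approximation and an extrapolation from points near the centre of the
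cube; the use of such points goes back to~\cite{CHHL,RT}.

We shall rely on two known facts. A {\em $p$-random restriction\/} leaves
each variable free with probability $p$ and otherwise gives it a uniform
value, all independently.
\begin{itemize}
\item[(A)] {\em For every $d$ there is a $K_d$ such that a $p$-random
restriction of a circuit of depth $d$ and size at most $s$, where
$s\ge2$, has decision-tree depth at least $t$ with probability at most
$(K_d\,p\log^{d-1}s)^t$.\/} See~\cite{Ros}, or unfold the circuit into a
formula and use \cite[Theorem 1.1]{HMS}.
\item[(B)] {\em For every circuit $F$ of depth $d$ and size at most $s$
and every $\varepsilon\in(0,1/2)$, there is a random pair $(\phi,G)$ with
these properties: $\phi$ is a real polynomial whose degree and
$\log\max_x|\phi(x)|$ are at most $(\log(s/\varepsilon))^{O(d)}$; $G$ is
a circuit of depth $d+3$ and size polynomial in $s\log(1/\varepsilon)$;
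$G(x)=0$ implies $\phi(x)=F(x)$; and each fixed $x$ has $G(x)=1$ with
probability at most $\varepsilon$.\/} Here $x$ ranges over $\{\pm1\}^N$
and $N\le s$. This is \cite[Lemma 8 and Proposition 9]{Bra}, as stated in
\cite[Lemma 9]{HS}.
\end{itemize}

We identify each $g:\{\pm1\}^N\to\mathbf{R}$ with its multilinear
polynomial $\sum_S\hat g(S)x^S$, and we let $g_j$ denote the homogeneous
part of degree $j$. When $\mu\in[-1,1]^N$, the symbol $\E_\mu$ refers to
independent bits with means $\mu_i$; thus $\E_\mu g=g(\mu)$. Fix a number
$p$ with $0<p\le1/4$ and define two norms,
\[
[g]=\sum_S p^{|S|}|\hat g(S)|,\qquad
\|g\|=\max_{\mu\in[-p,p]^N}\left(\E_\mu g^2\right)^{1/2}.
\]
Call $f:\{\pm1\}^N\to\{0,1\}$ {\em tame\/} if, for every $t$, its
$p$-random restriction has decision-tree depth at least $t$ with
probability at most $18^{-t}$. A {\em shift\/} of $f$ is a function
obtained from $f$ by negating some of its variables. The {\em weight\/}
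of a linear combination is the sum of the absolute values of its
coefficients. Theorem~\ref{thm.bal} comes from three lemmas.

\begin{lem}\label{lem.tame}
If $f$ is tame, then $[f]\le2$ and $\|f_j\|\le2e^{-pj/4}$ for all $j$.
\end{lem}

\begin{lem}\label{lem.chain}
Let $f$ be tame, let $V_0$ be a power of $9$ with $V_0\ge32/p$, and put
$V_i=V_{i-1}^2$ for $i\ge1$. Then
$f=\tilde f+\Delta_1+\cdots+\Delta_{r+1}$, where
\begin{itemize}
\item[{\rm (a)}] each $\Delta_i$ is a linear combination of shifts of $f$
of weight at most $V_i$, and $\|\Delta_i\|\le V_i^{-13}$,
\item[{\rm (b)}] $\deg\tilde f$ and $\log V_{r+1}$ are at most
$(p^{-1}\log 2N)^{C}\log V_0$ for an absolute constant $C$.
\end{itemize}
\end{lem}

\begin{lem}\label{lem.extra}
Let $x$ be $(k,\delta)$-balanced with $\delta\le p^2/4$ and put
$\Lambda(g)=\sum_{j\le k}\E\,g_j(x)$. If $1\le V\le2^{k/4}$, if
$[g]\le V$, and if $|g(\mu)|\le V^{-3}$ for all $\mu\in[-p,p]^N$, then
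$|\Lambda(g)|\le4V^{-1/2}$.
\end{lem}

The first bound in Lemma~\ref{lem.tame}, and the case $\mu=0$ of the
second, are in essence those of~\cite{Tal}. What matters in
Lemma~\ref{lem.chain} is that each piece is small compared with a high
power of its {\em own\/} weight, which is the hypothesis that
Lemma~\ref{lem.extra} calls for.

\pf{Lemma~\ref{lem.tame}}
A function $g$ with a decision tree of depth $t$ is a sum, over the
accepting leaves, of products of factors $(1\pm x_i)/2$, and so
$\sum_S2^{|S|}|\hat g(S)|\le3^t$. If $g$ is the $p$-random restriction of
$f$, it follows that
\begin{equation}\label{eq.dt}
\textstyle\E\left(\sum_S2^{|S|}|\hat g(S)|\right)^2
\le\sum_{t\ge0}9^t18^{-t}=2.
\end{equation}
Since $\E\,\hat g(S)=p^{|S|}\hat f(S)$, this gives $[f]\le2$.

Now take $\mu\in[-p,p]^N$ and a complex $w$ with $|w|^2=1+p$. Define a
bilinear form $Q$ by
\[
Q(x^S,x^{S'})=2^{|S\cap S'|}
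\prod_{i\in S\setminus S'}\frac{w\mu_i}{p}
\prod_{i\in S'\setminus S}\frac{\bar w\mu_i}{p}.
\]
Apply the same $p$-random restriction to both monomials and take the
expected value of $Q$. A variable in $S\cap S'$ contributes the factor
$2p+(1-p)=|w|^2$, a variable in $S\setminus S'$ contributes $w\mu_i$, and
a variable in $S'\setminus S$ contributes $\bar w\mu_i$. The result is
$\E_\mu(wx)^S(\bar wx)^{S'}$. By bilinearity,
$\E\,Q(g,g)=\E_\mu|f(wx)|^2$. As $|Q(x^S,x^{S'})|\le2^{|S|+|S'|}$,
inequality \eqref{eq.dt} shows that $\E_\mu|f(wx)|^2\le2$. Finally,
$f(wx)=\sum_jw^jf_j(x)$, and averaging over the circle $|w|^2=1+p$ yields
$\sum_j(1+p)^j\,\E_\mu f_j^2\le2$. Since $1+p\ge e^{p/2}$, the second
bound follows.
\epf

\pf{Lemma~\ref{lem.chain}}
We shall damp the high degrees of $f$ in stages, each of which multiplies
the rate of decay by a constant slightly larger than $1$. For a positive
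integer $b$, put
\[
\textstyle M_b(\xi)=\sum_{a=b}^{2b}\binom{2b}{a}\xi^a(1-\xi)^{2b-a}.
\]
As combinations of powers of $\xi$, both $M_b$ and $1-M_b$ have weight at
most $\sum_a\binom{2b}{a}2^{2b-a}=9^b$. For $0\le\xi\le1$, we have
\begin{equation}\label{eq.M}
0\le M_b(\xi)\le(4\xi)^b,\qquad 0\le1-M_b(\xi)\le(4(1-\xi))^b.
\end{equation}
Set $\eta=9^{-28}/2$ and $\kappa_i=(1+\eta)^ip/8$. By
Lemma~\ref{lem.tame},
\begin{equation}\label{eq.start}
\textstyle\sum_je^{\kappa_0j}\|f_j\|\le2\sum_je^{-pj/8}\le32/p\le V_0.
\end{equation}
For $i\ge1$, define the integer $b_i$ by $9^{b_i}=V_{i-1}$ and put
\[
\omega_i(j)=M_{b_i}\!\left(e^{-\eta\kappa_{i-1}j/b_i}\right),\qquad
\psi_i(j)=\omega_1(j)\cdots\omega_i(j),\qquad\psi_0(j)=1.
\]
Since $V_0V_1\cdots V_{i-1}\le V_i$, the first bound in \eqref{eq.M}
gives
\begin{equation}\label{eq.psi}
0\le\psi_i(j)\le V_i\,e^{-(\kappa_i-\kappa_0)j}.
\end{equation}
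With $a=\kappa_{i-1}j/b_i$, the second bound gives
\begin{equation}\label{eq.omega}
0\le(1-\omega_i(j))\,e^{-\kappa_{i-1}j}\le(4\eta ae^{-a})^{b_i}
\le(2\eta)^{b_i}=V_{i-1}^{-28}.
\end{equation}
Let $r$ be the least integer with $\kappa_r-\kappa_0\ge\ln2N$, let
$t=\lceil27\log V_r\rceil$, and define
\begin{gather*}
\textstyle\Delta_i=\sum_j\psi_{i-1}(j)(1-\omega_i(j))f_j
\qquad(1\le i\le r),\\
\textstyle\Delta_{r+1}=\sum_{j>t}\psi_r(j)f_j,\qquad
\tilde f=\sum_{j\le t}\psi_r(j)f_j.
\end{gather*}
These functions add up to $f$. As $(1+\eta)^{r-1}<1+8p^{-1}\ln2N$ and
$\log V_r=2^r\log V_0$, we have (b).

To prove (a), first let $i\le r$. When $0\le\rho\le1$, the function
$\sum_j\rho^jf_j$ is a convex combination of shifts of $f$: negate each
variable independently with probability $(1-\rho)/2$. The sequence
$\psi_{i-1}(j)(1-\omega_i(j))$ is a combination of such sequences
$\rho^j$ of weight at most $V_0\cdots V_{i-1}\le V_i$, which bounds the
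weight of $\Delta_i$. From \eqref{eq.psi}, \eqref{eq.omega}, and
\eqref{eq.start} we get
\[
\|\Delta_i\|\le V_{i-1}\cdot V_{i-1}^{-28}\cdot V_0\le V_{i-1}^{-26}
=V_i^{-13}.
\]
As for $\Delta_{r+1}$, each term $\hat f(S)x^S$ is the average of
$\sigma^Sf(\sigma_1x_1,\ldots,\sigma_Nx_N)$ over $\sigma\in\{\pm1\}^N$,
and so it is a combination of shifts of weight at most $1$. By
\eqref{eq.psi}, the weight of $\Delta_{r+1}$ is therefore at most
\[
\textstyle\sum_{j>t}N^jV_r(2N)^{-j}=V_r2^{-t}\le V_{r+1}^{-13}.
\]
Since $|f|\le1$, this number bounds $\|\Delta_{r+1}\|$ too.
\epf

\pf{Lemma~\ref{lem.extra}}
Write $c_j=\E\,g_j(x)$. When $|\xi|\le p$, the point $\xi x$ lies in
$[-p,p]^N$, and so the polynomial $\sum_jc_j\xi^j=\E\,g(\xi x)$ has
absolute value at most $V^{-3}$. Let $a$ be the largest integer with
$(4/p)^a\le V^2$. As $4/p\ge16$, we have $2^a\le V^{1/2}$ and, in
particular, $a\le k$. Since $x$ is balanced,
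\begin{equation}\label{eq.mid}
\textstyle\sum_{a<j\le k}|c_j|\le(\delta/p)^{a+1}[g]\le(p/4)^{a+1}V\le1/V.
\end{equation}
The trivial bound $|\E\,x^S|\le1$ gives
$\sum_{j>k}|c_j|(p/2)^j\le2^{-k}V\le V^{-3}$. Hence
\[
\textstyle\left|\sum_{j\le a}c_j\xi^j\right|\le2V^{-3}+(p/2)^a/V
\quad\text{whenever }|\xi|\le p/2.
\]
By the extremal property of Chebyshev polynomials, a polynomial of degree
at most $a$ that is bounded by $1$ on $[-1,1]$ is bounded by $(2y)^a$ at
every $y\ge1$. Using this with $y=2/p$, we find that
\[
\textstyle\left|\sum_{j\le a}c_j\right|
\le(4/p)^a\left(2V^{-3}+(p/2)^a/V\right)\le2/V+V^{-1/2}.
\]
Adding \eqref{eq.mid} completes the proof.
\epf

\pf{Theorem~\ref{thm.bal}}
Let $F$ be the circuit and let $x$ be the balanced vector; note that
$\E_0$ refers to the uniform distribution. Put $p=(\log s)^{-d-5}$. With
$c$ large enough, $k\ge4/p^2$. We may assume that $k\delta<1$, and so
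$\delta\le p^2/4$.

Apply (B) with $\varepsilon=1/(4s)$ and fix an outcome $(\phi,G)$ such
that
\[
\E\,G(x)+\E_0G\le1/(2s).
\]
Put $F'=F(1-G)=\phi(1-G)$. If $G'$ and $G''$ are shifts of $G$, then each
of $G$, $F'$, $(1-F')G'$, and $G'G''$ has a circuit of depth at most
$d+5$ and size polynomial in $s$. By (A), all of them are tame when $s$
is large.

Let $V_0$ be the least power of $9$ that is at least $2s$, at least
$32/p$, and at least $\sum_Sp^{-|S|}|\hat\phi(S)|$. Then
$\log V_0\le(\log s)^{O(d)}$, the values of $\phi$ on $\{\pm1\}^N$ are
bounded by $V_0$, and $[\phi g]\le V_0[g]$ for every $g$. Decompose $G$
as $\tilde G+\sum_i\Delta_i$ by Lemma~\ref{lem.chain}, and put
\[
A=\phi(1-\tilde G),\qquad P=1-(1-A)^2.
\]
With $c$ a large enough absolute constant, $\deg P\le k$ and
$16\log V_{r+1}\le k$. We have $P\le F+G$ on $\{\pm1\}^N$, because
$P\le1$ everywhere and $F=G=0$ implies $\phi=0$, which implies $P=0$.
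Since $A=F'+\phi\sum_i\Delta_i$, we have
\[
\textstyle P=F'+2\sum_i\phi(1-F')\Delta_i-\sum_{i,j}\phi^2\Delta_i\Delta_j.
\]
Let $g$ be $\phi(1-F')\Delta_i$ or else $\phi^2\Delta_i\Delta_j$ with
$j\le i$. Expanding the $\Delta$'s into shifts of $G$ and using
Lemma~\ref{lem.tame}, we get $[g]\le2V_0^2V_i^2\le V_i^4$. For
$\mu\in[-p,p]^N$, the Cauchy-Schwarz inequality gives
$|g(\mu)|=|\E_\mu g|\le V_0^2\|\Delta_i\|\le V_i^{-12}$. Hence
Lemma~\ref{lem.extra} with $V=V_i^4$ shows that
$|\Lambda(g)|\le4V_i^{-2}$, and so
\[
\textstyle|\Lambda(P)-\Lambda(F')|\le\sum_{i\ge1}4(2i+1)V_i^{-2}
\le1/V_0\le1/(2s).
\]
Next, $\Lambda(P)=\E\,P(x)$ since $\deg P\le k$, and
$|\Lambda(F')-\E_0F'|\le(\delta/p)[F']\le k\delta$. Altogether,
\begin{align*}
\E\,F(x)&\ge\E\,P(x)-\E\,G(x)\\
&\ge\E_0F-\E_0G-k\delta-1/(2s)-\E\,G(x)\;\ge\;\E_0F-k\delta-1/s.
\end{align*}
The opposite inequality comes from the negation of $F$.
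\epf

Now we turn to the brain. Goldmann, H\aa stad, and Razborov~\cite{GHR}
proved that {\em every threshold function of $m$ bits is computed by two
layers of threshold gates whose number and whose integer weights are
bounded by a polynomial in $m$.\/} Replace each neuron of $\Psi$ by two
such layers, routing any wire that skips the first layer through an
identity gate. The top gates become neurons $1,\ldots,m$ of a new system
$\Psi'$ with $q$ neurons, and the first $m$ bits of
$(\Psi')^{2t}(v,\cdot)$ are $\Psi^t(v)$, whatever the other initial bits
may be. To absorb the thresholds, add a neuron $0$ that copies itself and
starts at $1$. Then we may write
\[
\textstyle\Psi'(y)_j=\sgn\left(\sum_{i=0}^qw_{ji}y_i\right)
\qquad(j=0,\ldots,q),
\]
where the $w_{ji}$ are integers and each sum is odd whenever $y_0=1$. Let
$\ell$ be the largest even integer with $\ell^{24}\le n$. If $\alpha$ is
small enough and $n$ is large, then $q<\ell$ and $\sum_i|w_{ji}|\le\ell$
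for all $j$.

Choose distinct primes $h_1,\ldots,h_\ell$ between $\ell$ and $\ell^2$,
and let $h$ be their sum. Imagine $\ell$ wheels, the $r$-th of which
carries bits $z_{r,a}$ indexed by the residues $a$ modulo $h_r$. Turning
all the wheels by one notch takes $z\in\{\pm1\}^h$ to the vector $\pi z$
defined by $(\pi z)_{r,a}=z_{r,a+1}$. A {\em wiring\/} gives each neuron
$i=1,\ldots,n$ a label $j(i)\in\{0,\ldots,q\}$ and, for each $r$, a
residue $a_{ir}$ modulo $h_r$ and a sign $\sigma_{ir}$. It encodes each
pair $(z,y)\in\{\pm1\}^h\times\{\pm1\}^{q+1}$ as the state $X(z,y)$ with
\[
\textstyle X(z,y)_i=\sgn\left(\sum_{r=1}^\ell\sigma_{ir}z_{r,a_{ir}}
+y_{j(i)}\right).
\]
Thus the wheels vote, and the simulated brain does nothing except break
ties. Let $\tau=\binom{\ell}{\ell/2}2^{-\ell}$ be the probability of a
tie, so that $\ell^{-1/2}/2\le\tau\le\ell^{-1/2}$. We shall decode by the
linear mapping $R:\mathbf{R}^n\to\mathbf{R}^h\times\mathbf{R}^{q+1}$ with
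coordinates
\[
R_{r,a}(x)=\frac{h_r}{\tau n}\sum_{i:\,a_{ir}=a}\sigma_{ir}x_i,\qquad
R_j(x)=\frac{q+1}{\tau n}\sum_{i:\,j(i)=j}x_i.
\]
Finally, put $u=\lceil\ell^{1/12}\rceil$ and let
$S_{i,t}=\{(r,a_{ir}+t\bmod h_r):1\le r\le\ell\}$; this is the set of
bits of $z$ on which $X(\pi^tz,y)_i$ depends. Two more lemmas say that
the encoded states can be decoded linearly and that they are balanced.

\begin{lem}\label{lem.wiring}
With probability tending to $1$ as $n$ grows, a uniformly random wiring
has the following properties:
\begin{itemize}
\item[{\rm (a)}] for all $(z,y)$, the vector $R(X(z,y))$ differs from
$(z,y)$ by at most $\ell^{-7}$ in each coordinate,
\item[{\rm (b)}] $|S_{i,t}\cap S_{i',t'}|\le u$ whenever
$(i,t)\ne(i',t')$ and $|t-t'|\le2^u$.
\end{itemize}
\end{lem}

\begin{lem}\label{lem.design}
Let $z$ be a uniformly random vector of bits and let $Y_1,Y_2,\ldots$ be
finitely many bits such that each $Y_j$ is, up to negating variables, a
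symmetric function of a set of $\ell$ bits of $z$. If
$|\E\,Y_j|\le\ell^{-1/2}$ for all $j$ and if every two of these sets
share at most $u$ elements, then $(z,Y_1,Y_2,\ldots)$ is
$(u,2u\ell^{-1/4})$-balanced.
\end{lem}

Several parts of this construction are old. Wheels of coprime lengths
come from mechanical cipher machines, storing cyclic sequences in
threshold networks goes back to Amari~\cite{Ama}, and linear decoding
from a randomly tuned population is a theme of~\cite{EA}. The vector in
Lemma~\ref{lem.design} is an output of the Nisan-Wigderson
generator~\cite{NW}. Fefferman and Umans~\cite{FU} studied this generator
with the majority function, proved it almost $k$-wise independent by
conditioning on shared variables as we do below, and conjectured that it
fools constant-depth circuits when its output has polynomial length.
Theorem~\ref{thm.bal} and Lemma~\ref{lem.design} cover that case, but we
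need them for outputs of exponential length.

\pf{Lemma~\ref{lem.wiring}}
Fix $(z,y)$ and condition on the label and the residues of neuron $i$.
The terms $\sigma_{ir}z_{r,a_{ir}}$ are independent uniform bits. Their
sum is symmetric and it vanishes with probability $\tau$, and so
$\E\,X(z,y)_i=\tau y_{j(i)}$. The $r$-th term decides the outcome with
probability $\binom{\ell-1}{\ell/2}2^{1-\ell}=\tau$, and so
$\E\,\sigma_{ir}X(z,y)_i=\tau z_{r,a_{ir}}$. It follows that
$\E\,R(X(z,y))=(z,y)$. Each coordinate of $R(X(z,y))$ is an average of
$n$ independent terms of absolute value at most $\ell^2/\tau\le\ell^3$.
By Hoeffding's inequality~\cite{Hoe}, it deviates from its mean by more
than $\ell^{-7}$ with probability at most
\[
2\exp\left(-n\ell^{-14}/(2\ell^6)\right)\le2e^{-\ell^4/2}.
\]
There are at most $2\ell^3$ coordinates and at most $2^{2\ell^3}$ pairs
$(z,y)$, which proves (a).

The size of $S_{i,t}\cap S_{i,t'}$ is the number of primes $h_r$ that
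divide $t-t'$, which is at most $\log|t-t'|\le u$. When $i\ne i'$, the
congruences $a_{ir}+t\equiv a_{i'r}+t'$ hold independently, each with
probability at most $1/\ell$, and so at least $u$ of them hold with
probability at most $\binom{\ell}{u}\ell^{-u}\le1/u!$. This event depends
only on $i$, $i'$, and $t-t'$. Since $n^2(2^{u+1}+1)/u!$ tends to $0$, we
have (b).
\epf

\pf{Lemma~\ref{lem.design}}
Put $\delta=2u\ell^{-1/4}$; we may assume that $\delta<1$. After
renumbering, the product to be estimated is $z^SY_1\cdots Y_b$ with
$1\le|S|+b\le u$. Mark the bits of $z$ that belong to $S$ or to at least
two of the $b$ sets. The set $W_j$ of marked bits in the $j$-th set has
at most $|S|+(b-1)u\le u^2$ elements. Given the marked bits,
$Y_1,\ldots,Y_b$ are independent and $Y_j$ has mean
$\sum_{J\subseteq W_j}\hat Y_j(J)z^J$. Hence $\E\,z^SY_1\cdots Y_b$ is
the sum of $\prod_j\hat Y_j(J_j)$ over those choices of
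$J_j\subseteq W_j$ whose symmetric difference is $S$. Every such choice
has $\sum_j|J_j|\ge|S|$, and so
\[
\left|\E\,z^SY_1\cdots Y_b\right|\le
\delta^{|S|}\prod_{j=1}^b\;\sum_{J\subseteq W_j}\delta^{-|J|}|\hat Y_j(J)|.
\]
When $|J|=a\ge1$, symmetry and Parseval's identity give
\[
\textstyle|\hat Y_j(J)|\le\binom{\ell}{a}^{-1/2}\le(a/\ell)^{a/2}
\le a!\,\ell^{-a/2}.
\]
As $W_j$ has at most $u^{2a}/a!$ subsets of size $a$, each of the $b$
factors is at most
\[
\ell^{-1/2}+\sum_{a\ge1}\left(\frac{u^2}{\delta\sqrt\ell}\right)^a
=\ell^{-1/2}+\sum_{a\ge1}(\delta/4)^a\le\delta,
\]
which proves the lemma.
\epf

\pf{Theorem~\ref{thm.main}}
Fix a wiring with the properties in Lemma~\ref{lem.wiring}, put
$B_j=\{i:j(i)=j\}$, and define linear forms
\[
\lambda_i(z,y)=\sum_{r=1}^\ell\sigma_{ir}z_{r,a_{ir}+1}
+\frac1\ell\sum_{j=0}^qw_{j(i),j}\,y_j\qquad(i=1,\ldots,n).
\]
Let $(z,y)$ be a pair of bit vectors with $y_0=1$. The first term of
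$\lambda_i(z,y)$ is an even integer. The second has absolute value
between $1/\ell$ and $1$, and its sign is $\Psi'(y)_{j(i)}$. Hence
$|\lambda_i(z,y)|\ge1/\ell$ and
$\sgn\lambda_i(z,y)=X(\pi z,\Psi'(y))_i$. Since $\lambda_i$ has weight at
most $\ell+1$, it follows that
\begin{equation}\label{eq.robust}
\begin{split}
&\sgn\lambda_i(\zeta)=X(\pi z,\Psi'(y))_i\;\text{ for every real vector }
\zeta\\
&\text{that differs from }(z,y)\text{ by at most }\ell^{-3}
\text{ in each coordinate.}
\end{split}
\end{equation}
Let $I$ be the affine mapping that takes a state $x$ to the pair $(z,y)$
with $y=(1,x_1,\ldots,x_q)$ and $z=(x_{q+1},\ldots,x_{q+h})$. Our system
is
\[
\Phi(x)_i=\sgn\lambda_i\!\left(R(x)+\ell^{-4}I(x)\right)
\qquad(i=1,\ldots,n).
\]
Each of its coordinates is the sign of an affine function of $x$, as
required. The term $\ell^{-4}I(x)$ will dominate in the first step, where
it sets the wheels, and it will be harmless afterwards.

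Indeed, if $x=X(z,y)$ with $y_0=1$, then $R(x)+\ell^{-4}I(x)$ is within
$\ell^{-7}+\ell^{-4}\le\ell^{-3}$ of $(z,y)$ in each coordinate, and so
\eqref{eq.robust} gives
\[
\Phi(X(z,y))=X(\pi z,\Psi'(y)).
\]
Next, call a state $x$ {\em good\/} if all coordinates of $R(x)$ have
absolute value at most $\ell^{-7}$. For a good $x$, the vector
$\ell^4R(x)+I(x)$ is within $\ell^{-3}$ of $I(x)$ in each coordinate.
Scaling by $\ell^4$ changes no signs, and so \eqref{eq.robust} applies to
the first step as well. By induction, every good $x$ satisfies
\begin{equation}\label{eq.orbit}
\Phi^t(x)=X\!\left(\pi^tz,(\Psi')^t(y)\right)\quad\text{for all }t\ge1,
\quad\text{where }(z,y)=I(x).
\end{equation}

It suffices to prove (i) and (ii) conditionally on each value of
$x_1,\ldots,x_q$; in (ii), those of these bits that the circuit reads are
replaced by constants. So let $y$ be fixed and let $x_{q+1},\ldots,x_n$
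be uniform. The fixed bits contribute at most $q\ell^3/n\le\ell^{-7}/2$
to each coordinate of $R(x)$. By Hoeffding's inequality, $x$ fails to be
good with probability at most $4\ell^3e^{-\ell^4/8}\le2^{-\ell}$.

To prove (i), let $x$ be good. By \eqref{eq.orbit} and
Lemma~\ref{lem.wiring}(a), the number $R_j(\Phi^{2t}(x))$ is within
$\ell^{-7}$ of the $j$-th bit of $(\Psi')^{2t}(y)$, which for
$1\le j\le m$ is the $j$-th bit of $\Psi^t(v)$. This number is a positive
multiple of the sum of the bits of $\Phi^{2t}(x)$ in $B_j$.

To prove (ii), take $\alpha$ so small that $\alpha$ and $c\alpha$ are
both less than $1/288$. Put $s=2^{2n^{\alpha/d}}$ and
$k=(\log s)^{cd}=2^{cd}n^{c\alpha}$. Since $u$ is asymptotic to
$n^{1/288}$, all large $n$ satisfy $k\le u$, $T\le2^u$, and
$n(T+1)\le s$. Consider the string that consists of $x_{q+1},\ldots,x_n$
and of the right-hand sides of \eqref{eq.orbit} with $1\le t\le T$. It
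agrees with the string shown to the observer whenever $x$ is good. As $y$
is fixed, the bit $X(\pi^tz,(\Psi')^t(y))_i$ is, up to negating
variables, a symmetric function of the bits of $z$ in $S_{i,t}$, and its
mean is $\pm\tau$. By Lemma~\ref{lem.wiring}(b) and
Lemma~\ref{lem.design}, our string is $(k,2u\ell^{-1/4})$-balanced.
Theorem~\ref{thm.bal} now bounds the error in (ii) by
\[
2u^2\ell^{-1/4}+1/s+2^{-\ell}=O(n^{-1/288}),
\]
which is less than $n^{-\alpha}$ when $n$ is large.
\epf

The loss of half the speed comes only from passing to $\Psi'$. When the
weights of $\Psi$ are integers bounded by a polynomial in $m$, this step
can be omitted and the simulation runs in real time. Our wiring is not
explicit, but Lemma~\ref{lem.wiring} shows that almost every wiring will
do.

We have made no effort to optimize $\alpha$. Apart from its value,
however, the bounds in (ii) cannot be improved by any McCulloch-Pitts
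system. The reason is a variant of the discriminator lemma
of~\cite{HMPST}: {\em if $x$ is a random state, with any distribution, of
a McCulloch-Pitts system $\Phi$ with $n$ neurons, then some bit of
$(x,\Phi(x))$, or the product of some two of its bits, has mean at least
$1/(2n+1)$ in absolute value.\/} To see this, let $\gamma$ be the largest
of these absolute values. Write $\Phi(x)_1=\sgn L$, where
$L=\sum_{i=0}^nw_ix_i$, $x_0=1$, and $\max_i|w_i|=|w_j|=1$. Then
\[
1-n\gamma\le|\E\,x_jL|\le\E\,|L|=\E\,\Phi(x)_1L\le(n+1)\gamma.
\]

It follows at once that the error in (ii) is at least $1/(4n+2)$ as soon
as $T\ge2$, even for circuits of constant size. Next, let $x$ be uniform
over $n^3$ consecutive time steps of an arbitrary trajectory. We find
that one of at most $3n^2$ time averages reaches $1/(2n+1)$ in absolute
value, whereas for independent uniform bits this has probability
$e^{-\Omega(n)}$. Adding bits in blocks, a circuit of sufficiently large
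depth $d$ and size $2^{n^{O(1/d)}}$ can carry out this test, and so the
bound on size in (ii) has the right form too. The same test disposes of
another class of observers mentioned in~\cite{CGY}. An observer who
watches $n^3$ consecutive stretches of length $n^3$, and computes one
randomly chosen average in each, exposes every McCulloch-Pitts system
with probability $1-e^{-\Omega(n)}$ using only $O(\log n)$ bits of
memory.

Our systems are engineered, as Chv\'atal and Goldsmith's question allows
them to be. We do not know whether the engineering is necessary. Does a
system with independent Gaussian weights and zero thresholds, started at
a random state, typically fool constant-depth circuits for every
polynomial number of steps? By Theorem~\ref{thm.bal}, it would be enough
to show that the correlations of polylogarithmic order along its
trajectories decay at a sufficiently fast geometric rate.

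\end{document}
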